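\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\begin{document}
\title{Model checking for generalized linear models against unimodal alternatives: the null model sets the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Dimension-reduction model checks try to use the index structure of the null model so that the test works as though the predictor were one-dimensional. Over smoothness classes no test can do this uniformly. We show that it can be done uniformly over quasi-convex and quasi-concave regression functions of $p$ variables, with no index structure imposed on the alternative. For a regular null model with $q$ indices we determine the minimax separation rate in the interior of the design, for every H\"older smoothness $s\ge0$. Its exponent depends on $q$ and not on $p$. For generalized linear models the rate is $n^{-2/5}$ without any smoothness, and $n^{-2s/(4s+1)}$ for $s\ge1$. We then let $p$ diverge, with normal predictors, Lipschitz alternatives and no sparsity. The minimax rate is $(\sqrt p/n)^{2/5}+\sqrt{p/n}$, up to constants when $n^{1/3}\le p\le n$ and up to a factor $(\log n)^{1/5}$ for smaller $p$. The proof rests on a dimension-free inequality that controls a quasi-convex function by a few conditional moments given one index.

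\section{Introduction}

Let $Y$ be a scalar response and $X$ a $p$-dimensional predictor. A generalized linear model for the mean states that
\begin{equation}\label{glm}
Y=g(\beta_0+\beta^\top X)+\epsilon,\qquad E(\epsilon\mid X)=0,
\end{equation}
with $g$ known and $\theta=(\beta_0,\beta)$ unknown. It is the case $q=1$ of a parametric model in which $m(x)=E(Y\mid X=x)$ depends on $x$ through $q$ linear indices. A model check has to tell such a model from one in which $m$ is a nonparametric function of all $p$ coordinates.

The classical checks smooth the residuals locally (H\"ardle and Mammen 1993; Zheng 1996) or cumulate them (Stute 1997). Both kinds lose power quickly as $p$ grows. Stute and Zhu (2002) cumulate along the fitted index only, which avoids this loss but misses departures in other directions. Guo and Zhu (2014) set a more ambitious goal: to use the index structure of the null model to obtain the behaviour of a univariate test, while keeping power against general alternatives. They smooth along directions chosen by sufficient dimension reduction. Other tests with one-dimensional smoothing are due to Lavergne and Patilea (2008) and Maistre and Patilea (2019). Diverging $p$ is treated by Tan and Zhu (2019) and Hu, Li and Xia (2026), and under sparsity by Jankov\'a et al.\ (2020) and Tan, Tang and Zhu (2026).

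The univariate rates in this literature concern a departure of fixed shape whose amplitude shrinks, and even simple shapes can be missed. Take $X\sim N(0,I_p)$, an independent error, and $m(x)=x_1+a(x_2^2-1)$, a centred form of Study~3 in Guo and Zhu (2014). By symmetry, least squares and sliced inverse regression both point to $x_1$ alone, and the residual has mean zero given $X_1$. Uniform guarantees are discouraging. Over a H\"older class of order $s\ge p/4$ the minimax separation rate is $n^{-2s/(4s+p)}$, whether or not the null model has an index structure (Guerre and Lavergne 2002). The basic question therefore remains. Can the structure of the \emph{null} model lower the dimension of the testing problem when the alternative has no such structure?

We show that it can. Call $m$ \emph{unimodal} if $m$ or $-m$ is quasi-convex, that is, has convex sublevel sets. Every monotone transform of a convex or concave function is unimodal. The class thus covers a wrong monotone link, omitted convex terms as in the example above, the maximum or minimum of any number of indices, and the usual production and cost functions. We prove three results.

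First, let $p$ be fixed and the design unknown. For a regular null model with $q$ indices, the minimax $L_2$ separation rate against unimodal alternatives of smoothness $s$, measured in the interior of the design, is
\begin{equation}\label{rateA}
\rho_n=\begin{cases}
n^{-4/(q+9)}, & 0\le s\le 1,\\
n^{-4s/\{(q+7)s+2\}}, & 1\le s\le 2,\\
n^{-2s/(4s+q)}, & s\ge2 .
\end{cases}
\end{equation}
Here $s=0$ means that $m$ is merely bounded. The exponent does not involve $p$, and for model \eqref{glm} it is that of a regression on one variable.

Second, let $X$ be standard normal and let $p$ diverge. Model \eqref{glm} can be checked against Lipschitz unimodal alternatives at the $L_1$ separation
\begin{equation}\label{rateB}
\rho_{n,p}=(\sqrt p/n)^{2/5}+\sqrt{p/n}.
\end{equation}
This is optimal for $n^{1/3}\le p\le n$, and optimal up to $(\log n)^{1/5}$ for smaller $p$.

Third, both the index structure and unimodality are needed. With $q=p$ the exponent in \eqref{rateA} tends to zero as $p$ grows. The same happens for a linear null model if the alternative may have five monotone pieces along each line, rather than two.

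The reason behind these results is geometric. A convex set admits local perturbations of both signs only where its boundary is curved. The level sets of a $q$-index model are flat in $p-q$ directions, and in these directions a unimodal departure cannot be confined to a small region.

The closest earlier work comes from shape-restricted inference. Sen and Meyer (2017) test a linear model against convex or concave alternatives and prove consistency in several dimensions. Wei, Wainwright and Guntuboyina (2019) study separation radii for convex cones; quasi-convex functions do not form a convex set. Mukherjee et al.\ (2024) estimate quasi-convex regressions, at rates that deteriorate with $p$. Shape-restricted estimators are known to improve when the truth depends on few variables (Han et al.\ 2019), and the exponent $2/5$ is known for testing univariate unimodal densities (Diakonikolas, Kane and Nikishkin 2015). De, Nadimpalli and Servedio (2023) detect the truncation of a normal law to one convex set from $O(p)$ observations. We borrow their radial statistic and their inequality for a single set. They also note that mixtures of general convex truncations cannot be detected. A regression function mixes a continuum of level sets, and ruling out cancellation among them is the main difficulty in proving \eqref{rateB}. To our knowledge, neither \eqref{rateA} for $p\ge2$ nor \eqref{rateB} has been obtained before.

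Section~2 constructs the tests. Section~3 states their level and power and the lower bounds. Section~4 discusses the limits of the results. Conditions and proofs are in the appendix.

\section{Test procedures}

\subsection{Hypotheses}

Let $\M$ be the family of null regression functions. We test
\[
H_0:\ m\in\M\qquad\text{against}\qquad H_1(\rho):\ m\text{ is unimodal and }\inf_{m_0\in\M}\|m-m_0\|\ge\rho .
\]
The errors need only have bounded conditional variance. We work in two settings, whose exact conditions are listed in Appendix~A.1.

In \emph{Setting A}, $p$ is fixed. On a bounded open convex set $U$ the predictor has an unknown density $f$, bounded above and below. Its law off $U$ is arbitrary. The members of $\M$ have the form $g(B^\top x)$ with $B^\top B=I_q$. The norm is that of $L_2(S)$, for a given compact set $S\subset U$ with nonempty interior.

In \emph{Setting B}, $X\sim N(0,I_p)$ and $p$ may depend on $n$. The null model is \eqref{glm}, and $\|m-m_0\|=E|m(X)-m_0(X)|$.

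There are $2n$ independent observations. One half gives a fit $\hat m\in\M$, as described in Section~2.4. The other half, $(x_i,y_i)_{i\le n}$, gives residuals $\hat\epsilon_i=y_i-\hat m(x_i)$. Both tests use a statistic
\begin{equation}\label{Vn}
V_n=\frac1{n(n-1)}\sum_{i\ne j}\hat\epsilon_i\hat\epsilon_j\,\psi(x_i)^\top\psi(x_j),
\end{equation}
where the vector function $\psi$ is built from $\hat m$.

\subsection{Basic test construction}

In Setting A put
\[
s_1=\max(s,1),\qquad s_2=\max(s,2),\qquad \nu=1/s_1+(q-1)/s_2,
\]
so that \eqref{rateA} reads $\rho_n=n^{-2/(4+\nu)}$. For a small constant $\eta$ let $h_1=\eta\rho_n^{1/s_1}$ and $h_2=\eta\rho_n^{1/s_2}$. Let $S'$ be the set of points within distance $\frac12{\rm dist}(S,U^c)$ of $S$.

Write $\hat m(x)=\hat g(\hat B^\top x)$ and use orthonormal coordinates $x=(u,z)$ with $u=\hat B^\top x$. A grid of cubes of side $h_2$ in the $u$-space cuts $S'$ into columns. For each column, choose a point $x^*$ in it and rotate the $u$-axes so that the first is parallel to $\nabla\hat m(x^*)$. In these axes, tile $\R^p$ by boxes with sides
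\[
h_1,\quad \underbrace{h_2,\dots,h_2}_{q-1},\quad \underbrace{\eta,\dots,\eta}_{p-q},
\]
and keep those that meet the column. In all there are $O(\rho_n^{-\nu})$ boxes. They cover $S'$, have bounded overlap, and lie in $U$ when $\eta$ is small.

On each box take a Lebesgue-orthonormal basis of the polynomials in $u$ of degree less than $s_1$, extended by zero outside the box. Let $\psi$ list all these functions. The test rejects when $T_n=V_n/\rho_n^2$ exceeds a constant.

\begin{remark}
For $q=1$ the boxes shrink along the fitted index only. Zheng's statistic corresponds to shrinking all $p$ sides, and a directional statistic to making $p-1$ sides infinite. A fixed kernel in the directions orthogonal to the index appears in Maistre and Patilea (2019). Our contribution is to show that a fixed resolution in these directions loses nothing in the minimax rate.
\end{remark}

\subsection{A diverging number of predictors}

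In Setting B let $d=p-1$ and use orthonormal coordinates $x=(\xi,z)\in\R\times\R^d$ with $\xi=\hat\beta^\top x/|\hat\beta|$. Put $N=\lceil(n/\sqrt p)^{2/5}\rceil$. For each integer $0\le j<\lceil\log N\rceil$, cut $[j,j+1)$ and its mirror image into $\lceil Ne^{-j}\rceil$ equal bins. The two remaining half-lines are also bins. For each bin $I$, the vector $\psi$ contains the $p$ orthonormal functions
\[
P(\xi\in I)^{-1/2}\,1(\xi\in I)\,(1,z^\top)^\top .
\]
These see a wrong link and a tilt of the level sets. To see their curvature we add
\[
R_{nl}=\frac1n\sum_{i=1}^n\hat\epsilon_i\,(|z_i|^2-d)\,e^{l\xi_i^2/8},\qquad l=0,1 .
\]
The test rejects when $T_n=(V_n+R_{n0}^2+R_{n1}^2)/\rho_{n,p}^2$ exceeds a constant. Given the fit, it takes $O(np)$ operations. No direction of the alternative is estimated.

\subsection{Estimation of the null model}

In Setting A we use a median-of-means tournament (Lugosi and Mendelson 2020), which needs no identifiability of the parameters. Let $\mathcal N\subset\M$ be a smallest $1/n$-net in the supremum norm. For $a,b\in\mathcal N$, let $\hat\Delta(a,b)$ be the median, over $\lceil8\log(n|\mathcal N|^2)\rceil$ equal blocks of observations, of the block averages of
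\[
[\{Y-a(X)\}^2-\{Y-b(X)\}^2]\,1(X\in U).
\]
Then $\hat m$ minimizes $\max_b\hat\Delta(a,b)$ over $a\in\mathcal N$.

In Setting B let $\tilde X=(1,X^\top)^\top$, $m_\theta(x)=g(\beta_0+\beta^\top x)$ and $\Psi(\theta)=E\{\tilde Xm_\theta(X)\}$. We take $\hat m=m_{\hat\theta}$, where $\hat\theta$ minimizes over the parameter set the distance from $\Psi(\theta)$ to the sample mean of $\tilde XY$.

\section{Asymptotic properties}

Fix $\alpha\in(0,1/2)$. The letters $c$ and $C$ denote positive constants. In Setting A they may depend on $p,s,U,S,\M,\alpha$ and the bound $L$ in the conditions. In Setting B they depend only on $g,L,\alpha$, and never on $p$. The same applies to the phrase ``for large $n$''.

\subsection{Behaviour under the null hypothesis}

\begin{theorem}\label{level}
Assume Conditions A1--A2, or Conditions B1--B2 with $p\le n$. There is a constant $c_\alpha$ such that, for large $n$, $\sup_{H_0}P(T_n>c_\alpha)\le\alpha$.
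\end{theorem}

\subsection{Power study}

The power of the tests comes from two deterministic inequalities. Each says that the moments being estimated capture a fixed fraction of any unimodal departure.

\begin{pro}\label{propA}
Assume Conditions A1--A3, and let $\eta$ be a small enough constant. If $\psi$ is built from $m_0\in\M$ as in Section~2.2, then
\[
\|m-m_0\|_{L_2(S)}\le C\big|E[\{m(X)-m_0(X)\}\psi(X)]\big|+C\rho_n .
\]
\end{pro}

For the second inequality let $Z\sim N(0,I_d)$ and define, for a function $m$ on $\R\times\R^d$,
\[
\mu(\xi)=E\,m(\xi,Z),\qquad a(\xi)=E\{Z\,m(\xi,Z)\},\qquad k(\xi)=E\{(|Z|^2-d)\,m(\xi,Z)\}.
\]
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|_1,\|\cdot\|_2$ for norms under the standard normal law.

\begin{pro}\label{propB}
Let $m$ be quasi-convex and $L_0$-Lipschitz, and let $g_0$ satisfy $L_0^{-1}e^{-L_0|\xi|}\le g_0'(\xi)\le L_0$. Suppose that each of
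\[
\|\mu-g_0\|_2,\qquad \|a\|_2,\qquad \int k\varphi,\qquad \int k(\xi)e^{\xi^2/8}\varphi(\xi)\,d\xi
\]
is at most $\delta>0$. Then $\|m-g_0\|_1\le C\delta$, where $C$ depends only on $L_0$, and not on $d$.
\end{pro}

\begin{theorem}\label{power}
There is a constant $C$ such that the following hold for large $n$.

(i) Under Conditions A1--A3, $P(T_n>c_\alpha)\ge1-\alpha$ throughout $H_1(C\rho_n)$.

(ii) Under Conditions B1--B3 with $p\le n$, $P(T_n>c_\alpha)\ge1-\alpha$ throughout $H_1(C\rho_{n,p})$.
\end{theorem}

\subsection{Optimality}

The minimax separation $\rho^*$ is the infimum of the $\rho$ for which some test has both error probabilities at most $\alpha$, uniformly over $H_0$ and $H_1(\rho)$.

\begin{theorem}\label{lower}
For large $n$ the following hold.

(i) Under Conditions A1--A4, $\rho^*\ge c\rho_n$, even if the design is known.

(ii) Under Conditions B1--B3, $\rho^*\ge c\min(1,\sqrt{p/n})$. If $p\le n^{1/3}$, then also $\rho^*\ge c(\sqrt p/n)^{2/5}(\log n)^{-1/5}$.
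\end{theorem}

Condition A4 asks that some null function be quasi-convex with a level surface that is curved in $q-1$ directions. It holds automatically when $q=1$. The second term of \eqref{rateB} is the larger one exactly when $p\ge n^{1/3}$, so we obtain the main conclusion.

\begin{corollary}
In Setting A, $\rho^*\asymp\rho_n$ for every $p\ge q$. In Setting B, $c\rho_{n,p}(\log n)^{-1/5}\le\rho^*\le C\rho_{n,p}$ for $2\le p\le n$, and $\rho^*\asymp\sqrt{p/n}$ for $n^{1/3}\le p\le n$. Moreover, in Setting B, $\rho^*\to0$ if and only if $p=o(n)$.
\end{corollary}

A unimodal function has at most two monotone pieces along any line. One might hope that any bounded number of pieces would give the same rates. This is false.

\begin{theorem}\label{five}
Assume Conditions A1--A2, with $p\ge2$ and with an affine function in $\M$. In Condition A3 and in $H_1(\rho)$, replace unimodality by the requirement that $m$ have at most five monotone pieces along every line. Then $\rho^*\ge c\,n^{-(4s+2)/(8s+p+3)}$ for large $n$.
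\end{theorem}

\section{Discussions}

Against unimodal alternatives, the dimension that governs a model check is that of the model being checked. The alternative may use all $p$ coordinates, and its structure need not be estimated. Consistency against other fixed alternatives can be added, without changing the rates, by splitting the level with any omnibus test.

The results have limits. In Setting A the separation is measured away from the boundary of $U$, the smoothness is taken as known, and the constants grow rapidly with $p$. Setting B has none of the boundary or dimension effects, but it needs normal predictors with known mean and covariance. It also leaves a gap of $(\log n)^{1/5}$ when $p<n^{1/3}$. The critical values come from moment bounds and are conservative, and we have made no numerical study. We do not know whether polynomial dependence on $p$ is possible for an unknown log-concave design.

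\section*{Appendix. Proofs}

\subsection*{A.1 Conditions}

Fix $L\ge2$. For $s>0$, $\|\cdot\|_{C^s}$ is the H\"older norm on $U$ based on derivatives up to order $\lceil s\rceil-1$. For $s=0$ it is the supremum norm, with no continuity required.

\begin{itemize}
\item[A1)] ${\rm Var}(Y\mid X)\le L$, and $1/L\le f\le L$ on $U$. If $s>1$, then also $\|f\|_{C^s}\le L$.
\item[A2)] $\M$ is a given family of twice continuously differentiable functions $m_0(x)=g(B^\top x)$ on $U$, where $g$ and $B$ may both vary. They satisfy $\|m_0\|_{C^s}\le L$, $\|m_0\|_{C^{s_2}}\le L$ and $|\nabla m_0|\ge1/L$. For $0<t<1$, $\M$ has a $t$-net in the supremum norm with at most $(L/t)^L$ elements.
\item[A3)] Under the alternative, $m$ is unimodal on $U$ and $\|m\|_{C^s}\le2L$.
\item[A4)] Some $g(B^\top x)\in\M$ is quasi-convex on $U$, and for some interior point $x_0$ of $S$ the matrix $\nabla^2g(B^\top x_0)$ is positive definite on the orthogonal complement of $\nabla g(B^\top x_0)$ in $\R^q$.
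\item[B1)] $X\sim N(0,I_p)$ with $p\ge2$, and ${\rm Var}(Y\mid X)\le L$.
\item[B2)] $g$ is twice continuously differentiable, $0<g'\le L$ and $|g''|\le Lg'$. The parameter set is $\{|\beta_0|\le L,\ 1/L\le|\beta|\le L\}$.
\item[B3)] Under the alternative, $m$ is unimodal on $\R^p$, is $4L^2$-Lipschitz, and satisfies $|Em(X)-g(0)|\le4L^2$.
\end{itemize}

\begin{remark}
For a suitable $L$, Condition A2 holds for model \eqref{glm} whenever $g$ is smooth, $g'>0$, and $\theta$ ranges over a compact set on which $\beta\ne0$. Condition B2 covers linear and logistic regression, but not the probit link.
\end{remark}

We use four known facts.
\begin{itemize}
\item[F1)] If $F$ is $\ell$-Lipschitz and $Z$ is standard normal, then $Ee^{F(Z)-EF(Z)}\le e^{\ell^2/2}$. A one-sided deviation of $F(Z)$ by $t$ from its mean or median has probability at most $e^{-t^2/(2\ell^2)}$.
\item[F2)] The $r$-neighbourhood of a set of standard normal measure $\Phi(t)$ has measure at least $\Phi(t+r)$. For F1 and F2 see Boucheron, Lugosi and Massart (2013).
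\item[F3)] Marginals of log-concave functions are log-concave (Pr\'ekopa 1973).
\item[F4)] A twice continuously differentiable function with nonvanishing gradient on an open convex set is quasi-convex if and only if, at each point, its Hessian is positive semidefinite on the orthogonal complement of its gradient (Otani 1983).
\end{itemize}

\subsection*{A.2 Lemmas}

\begin{lemma}\label{cube}
Let $\phi$ be quasi-convex on $[-4,4]^p$ with $|\phi(0)|\ge1$. Then $[-4,4]^p$ contains an open axis-parallel cube of side $1/4$ on which either $\phi(y)-y_1\ge1/2$ throughout or $\phi(y)-y_1\le-1/2$ throughout.
\end{lemma}

\begin{proof}
Suppose that $\phi(y^*)\ge y_1^*+1$ for some $y^*\in[-3,3]^p$. The convex set $\{\phi<\phi(y^*)\}$ omits $y^*$, so it misses an open half-space with $y^*$ on its boundary. This half-space contains an open cube of side $1/4$ with vertex $y^*$. On that cube $\phi(y)\ge y_1^*+1\ge y_1+1/2$.

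Otherwise $\phi(0)\le-1$, and $\phi<-1$ on $\{-2\}\times[-3,3]^{p-1}$. Hence $\phi\le-1$ on the pyramid with this base and apex $0$. The pyramid contains $[-\frac12,-\frac14]\times[-\frac18,\frac18]^{p-1}$, and there $\phi(y)-y_1\le-1/2$.
\end{proof}

For a closed convex set $K\subset\R^d$ and $w\in\R^d$ put
\[
J(K,w)=E\{(d-|Z|^2+w^\top Z)\,1(Z\in K)\}.
\]
Part (ii) of the next lemma is a recentred form of Proposition~10 in De, Nadimpalli and Servedio (2023).

\begin{lemma}\label{convex}
Let $F=P(Z\in K)$.

(i) If $F>0$, then $\bar z=E(Z\mid Z\in K)$ satisfies $|\bar z|^2\le2\log(1/F)$, and $K$ contains the ball with centre $\bar z$ and radius $F$.

(ii) If $K$ contains the ball with centre $w$ and radius $r\ge0$, then $J(K,w)\ge rF(1-F)/2$.

(iii) If $|w|\le R$ and $R\ge1$, then $J(K,w)\ge-CR\sqrt F$, with $C$ absolute.
\end{lemma}

\begin{proof}
(i) Jensen's inequality gives $e^{|\bar z|^2}\le E(e^{\bar z^\top Z}\mid Z\in K)\le e^{|\bar z|^2/2}/F$. Suppose that $K\subset\{v^\top z\le t\}$ with $|v|=1$. Given $Z\in K$, the variable $t-v^\top Z$ is nonnegative with density at most $1/(F\sqrt{2\pi})$, so its mean is at least $F$. Thus every half-space containing $K$ contains the ball.

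(ii) A change of variables shows that $J(K,w)$ is the derivative at $\lambda=1$ of the normal measure of $w+\lambda(K-w)$. For $\lambda>1$ this set equals $K+(\lambda-1)(K-w)$, so it contains the $(\lambda-1)r$-neighbourhood of $K$. By F2, $J(K,w)\ge r\varphi(\Phi^{-1}(F))\ge rF(1-F)/2$.

(iii) We may assume $F>0$. Then $J(K,w)=J(K,\bar z)+F(w-\bar z)^\top\bar z\ge-F(R|\bar z|+|\bar z|^2)$, and (i) applies.
\end{proof}

The lower bounds use the second moment method (Ingster and Suslina 2003). If a prior gives mass $1-o(1)$ to $H_1(\rho)$, and the $\chi^2$ divergence of its mixture from a null law is below a small constant, then $\rho^*\ge\rho$ for large $n$. In these arguments we write $n$ for the sample size, since the factor $2$ affects only constants.

\begin{lemma}\label{signs}
Assume Conditions A1--A2 and let $m_0\in\M$. Let $r_1,\dots,r_N$ be functions on $U$ with disjoint supports, bounded by $1$, such that
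\[
\int_Sr_j^2\asymp\int_Ur_j^2\asymp\rho^2/N,\qquad n^2\rho^4\asymp N\ge n^c.
\]
Suppose that $m_\omega=m_0+\kappa\sum_j\omega_jr_j$ has the shape and smoothness required of an alternative, for all $\omega\in\{-1,1\}^N$ and all $\kappa$ below some positive constant. Then $\rho^*\ge c\rho$ for large $n$.
\end{lemma}

\begin{proof}
Let $\omega$ be uniform. For $X\in U$ let $Y=m_0(X)\pm1$ with probabilities $\{1\pm(m_\omega-m_0)(X)\}/2$, and let $Y=0$ otherwise. The null law has $\kappa=0$. With $\omega'$ an independent copy of $\omega$,
\[
1+\chi^2=E\Big(1+\kappa^2\sum_j\omega_j\omega_j'\int_Ur_j^2f\Big)^n\le\exp(C\kappa^4n^2\rho^4/N)\le e^{C\kappa^4}.
\]
Fix a function $b$. For each $j$, at least one choice of $\omega_j$ makes the support of $r_j$ contribute $c\kappa^2\rho^2/N$ or more to $\int_S(m_\omega-b)^2$. By Hoeffding's inequality, $\|m_\omega-b\|_{L_2(S)}\ge c\kappa\rho$ except with probability $e^{-N/8}$. A union bound over a $1/n$-net of $\M$ shows that the prior gives mass $1-o(1)$ to $H_1(c\kappa\rho)$. Now take $\kappa$ small.
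\end{proof}

\subsection*{A.3 Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{propA}]
Changing both signs if necessary, assume that $m$ is quasi-convex. Put $r=m-m_0$ and $\rho=\rho_n$, and write $|\cdot|$ also for volume.

\emph{Step 1: averages over slices.} For a box $Q$ and $x'\in Q$, define the slice $Q_{x'}$ of $Q$ through $x'$ by freezing no coordinate if $s\le1$, the first coordinate of the box if $1<s\le2$, and all of $u$ if $s>2$. The gradient of $m_0$ is a Lipschitz function of $u$. Hence in all three cases every $x''\in Q_{x'}$ satisfies
\begin{equation}\label{slice}
|z''-z'|\le C\eta,\qquad|u''-u'|\le C\eta\sqrt\rho,\qquad|\nabla m_0(x')^\top(x''-x')|\le C\eta\rho,
\end{equation}
with $C$ free of $\eta$. Let $\bar r_Q(x')$ be the Lebesgue average of $rf$ over $Q_{x'}$.

If $s\le1$, then $\bar r_Q$ is constant. If $s>1$, it has bounded $C^s$ norm as a function of the frozen coordinates, which range over a set of diameter $O(\rho^{1/s})$. In either case it is within $C\rho$ of a polynomial of degree less than $s_1$ in those coordinates. Its projection on such polynomials equals that of $rf$. Summing over the boxes gives
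\begin{equation}\label{bessel}
\sum_Q\int_Q\bar r_Q^2\le|E\{r(X)\psi(X)\}|^2+C\rho^2 .
\end{equation}

\emph{Step 2: a large value of $r$ forces large averages nearby.} Let $\rho\le A\le A_0$, where $A_0$ is a small constant, and put
\[
G_A=\{x\in S:|r(x)|\ge A\},\qquad G_A'=\bigcup_Q\{x'\in Q:|\bar r_Q(x')|\ge A/(4L)\}.
\]
Fix $x\in G_A$. Let $D$ be a $p\times p$ matrix with orthogonal columns, chosen as follows. The first is $A\nabla m_0(x)/|\nabla m_0(x)|^2$. The next $q-1$ lie in the $u$-space and have length $\kappa\sqrt A$. The rest lie in the $z$-space and have length $\kappa$. If $\kappa$ and $A_0$ are small constants, then for $y\in[-4,4]^p$ we have $x+Dy\in S'$ and
\[
|m_0(x+Dy)-m_0(x)-Ay_1|\le C(A^2+\kappa^2A)\le A/4 .
\]
Apply Lemma~\ref{cube} to $\phi(y)=\{m(x+Dy)-m_0(x)\}/A$. On the image of the resulting cube, $r$ has constant sign and $|r|\ge A/4$.

Let $x'$ be in the image of the concentric cube of side $1/8$, let $Q$ be a box containing $x'$, and let $x''\in Q_{x'}$. The first coordinate of $D^{-1}(x''-x')$ is $\nabla m_0(x)^\top(x''-x')/A$. By \eqref{slice} and $|u-u'|\le C\sqrt A$, its size is at most $C\eta(\rho+\sqrt{A\rho})/A\le C\eta$. The other coordinates have size at most $C\eta/\kappa$. Choose $\eta$ so that these bounds are below $1/16$. Then $Q_{x'}$ lies in the image of the larger cube, and so $x'\in G_A'$.

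\emph{Step 3: counting.} Call $x$ and $x'$ neighbours if $|u-u'|\le C_1\sqrt A$ and $|\nabla m_0(x')^\top(x-x')|\le C_1A$. For a suitable $C_1$, Step~2 shows that the neighbours in $G_A'$ of any $x\in G_A$ have volume at least $8^{-p}|\det D|\ge cA^{(q+1)/2}$. The neighbours in $U$ of any $x'$ have volume at most $CA^{(q+1)/2}$. By Fubini's theorem, $|G_A|\le C|G_A'|$.

Since $r$ is bounded, we may assume that $\rho\le A_0/2$. As $|G_A|$ is nonincreasing in $A$,
\[
\int_Sr^2=\int_0^{3L}2A|G_A|\,dA\le C\rho^2+C\int_\rho^{A_0}A|G_A'|\,dA\le C\rho^2+C\sum_Q\int_Q\bar r_Q^2 .
\]
Together with \eqref{bessel} this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propB}]
Constants in this proof depend only on $L_0$. Put
\[
K_t(\xi)=\{z:m(\xi,z)\le t\},\qquad F_t(\xi)=P\{Z\in K_t(\xi)\},\qquad H(\xi)=\int F_t(\xi)\{1-F_t(\xi)\}\,dt .
\]
Then $2H(\xi)=E|m(\xi,Z)-m(\xi,Z')|\ge E|m(\xi,Z)-\mu(\xi)|$, where $Z'$ is an independent copy of $Z$. The functions $H,\mu,a$ are $C$-Lipschitz, and $H,|a|\le C$ by F1. So it suffices to prove $\int H\varphi\le C\delta$, and we may take $\delta$ as small as we wish.

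By Fubini's theorem, for $|w|\le R$,
\begin{equation}\label{layer}
\int J(K_t(\xi),w)\,dt=k(\xi)-w^\top a(\xi)\le k(\xi)+R|a(\xi)| .
\end{equation}
Concentration about the median gives
\begin{equation}\label{conc}
\int F_t(\xi)^{1/4}\,1\{F_t(\xi)<1/2\}\,dt\le C .
\end{equation}

\emph{Step 1: a quadratic bound.} Fix $\xi$ and $R\ge1$. Let $w$ minimize $m(\xi,\cdot)$ over $\{|z|\le R\}$, with minimum $t_1$. For $t<t_1$ the convex set $K_t$ misses this ball, so $F_t\le\frac12e^{-R^2/2}$. By \eqref{conc}, $\int_{t<t_1}\sqrt{F_t}\,dt\le Ce^{-R^2/8}$. For $t\ge t_1$, $K_t$ contains the ball with centre $w$ and radius $(t-t_1)/L_0$. Since $F_t(1-F_t)\le1/4$,
\[
\int_{t\ge t_1}(t-t_1)F_t(1-F_t)\,dt\ge2\Big\{\int_{t\ge t_1}F_t(1-F_t)\,dt\Big\}^2 .
\]
Lemma~\ref{convex}(ii)--(iii) and \eqref{layer} now give
\begin{equation}\label{quad}
cH(\xi)^2\le k(\xi)+R|a(\xi)|+CRe^{-R^2/8}.
\end{equation}
Put $T=\sqrt{2\log(1/\delta)}$, so that $\int_{|\xi|>T}\varphi\le\delta$. Taking $R=1$ in \eqref{quad} shows that $k\ge-C$. This gives the first bound below. The second follows by taking $R=2T$ and using the Cauchy--Schwarz inequality for the term in $a$:
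\begin{equation}\label{two}
\int_{-T}^Tk\varphi\le C\delta,\qquad\int H(\xi)^2e^{-3\xi^2/8}\,d\xi\le CT\delta .
\end{equation}

\emph{Step 2: each $F_t$ drops over a short interval.} For small $\delta$ and $|\xi|\le T+2$ we have $e^{-3\xi^2/8}\ge\delta^{0.8}$ and $\varphi(\xi)\ge\delta^{1.1}$. A $C$-Lipschitz function of size at least $b\le1$ at a point has size at least $b/2$ on an interval of length $cb$ around it. Hence \eqref{two} and $\|\mu-g_0\|_2\le\delta$ imply that $H$ and $|\mu-g_0|$ are at most $\delta^{1/20}$ on $[-T-1,T+1]$. On this interval, therefore,
\[
E|m(\xi,Z)-g_0(\xi)|\le3\delta^{1/20}.
\]
Put $\lambda=\delta^{1/40}$. On the same interval $g_0'\ge ce^{-L_0T}\ge30\lambda$ for small $\delta$. Call a level $t$ \emph{central} if $t=g_0(\xi_t)$ with $|\xi_t|\le T+\lambda$. For central $t$, Markov's inequality gives
\begin{equation}\label{drop}
F_t\ge0.9\ \text{ on }[-T-1,\xi_t-\lambda],\qquad F_t\le0.1\ \text{ on }[\xi_t+\lambda,T+1].
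\end{equation}

\emph{Step 3: a linear bound with a remainder.} Let $\tau<1/4$ be a small constant, fixed before $\delta$, and put $R=\sqrt{6\log(1/\tau)}$. Until the last line of the proof, constants do not depend on $\tau$. Let
\[
t_*(\xi)=\min_{|w|\le R}\ \max_{|z-w|\le\tau}m(\xi,z),
\]
and call $(t,\xi)$ \emph{thin} if $t<t_*(\xi)$. Thus a pair is thin when $K_t(\xi)$ contains no ball of radius $\tau$ with centre of norm at most $R$. By Lemma~\ref{convex}(i), $F_t(\xi)<\tau$ at every thin pair. Use the minimizing $w$ in \eqref{layer}. Lemma~\ref{convex}(ii)--(iii) gives
\[
\tfrac12\tau H(\xi)\le k(\xi)+R|a(\xi)|+CR\int_{t<t_*(\xi)}\sqrt{F_t(\xi)}\,dt .
\]
Integrating over $[-T,T]$ and using \eqref{two} and $H\le C$, we obtain
\begin{equation}\label{linear}
\tfrac12\tau\int H\varphi\le CR\delta+CR\int e(t)\,dt,\qquad e(t)=\int_{-T}^T1\{t<t_*(\xi)\}\sqrt{F_t(\xi)}\,\varphi(\xi)\,d\xi .
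\end{equation}

\emph{Step 4: the remainder.} We now fix $t$ and use the convexity of $\{m\le t\}$ in $(\xi,z)$ jointly. The function $F_t$ is log-concave by F3, and upper semicontinuous because this set is closed.

Let $t$ be central. Let $\xi_1\le\xi_2\le\xi_3$ be the largest points at which $F_t$ is at least $3/4$, $1/4$ and $\tau^3$, respectively. By \eqref{drop} and log-concavity they exist, and $\xi_1,\xi_2\in[\xi_t-\lambda,\xi_t+\lambda]$. Put $\Lambda=\xi_2-\xi_1\le2\lambda$. To the right of $\xi_2$ the concave function $\log F_t$ has slope at most $-(\log3)/\Lambda$; if $\Lambda=0$, then $F_t$ vanishes there. Therefore
\begin{equation}\label{decay}
F_t(\xi)\le\tfrac14e^{-(\xi-\xi_2)/\Lambda}\quad(\xi>\xi_2),\qquad F_t(\xi)\le\tau^3e^{-(\xi-\xi_3)/\Lambda}\quad(\xi>\xi_3),
\end{equation}
and $\xi_3-\xi_2\le3\Lambda\log(1/\tau)$.

No pair with $-T\le\xi\le\xi_2$ is thin, since $F_t\ge1/4$ there. By Lemma~\ref{convex}(i), $K_t(\xi_2)$ contains a ball of radius $1/4$ with centre of norm at most $R$, and $K_t(\xi_3)$ contains a point of norm at most $R$. Taking convex combinations shows that no pair with $\xi_2\le\xi\le\xi_3-4\tau(\xi_3-\xi_2)$ is thin either. So the thin pairs with $-T\le\xi\le\xi_3$ lie in an interval of length at most $12\tau\Lambda\log(1/\tau)$, and they have $\sqrt{F_t}<\sqrt\tau$. Beyond $\xi_3$ we use \eqref{decay}.

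For $\xi\ge\xi_2$ we have $\varphi(\xi)\le\varphi(\xi_2)e^{(T+1)(\xi-\xi_2)}$. Also $(T+1)\Lambda\log(1/\tau)\le1/4$ for small $\delta$. It follows that
\[
e(t)\le C\tau^{3/2}\log(1/\tau)\,\Lambda\varphi(\xi_2)\le C\tau^{3/2}\log(1/\tau)\int F_t(1-F_t)\,\varphi\,d\xi,
\]
where the last step uses $1/4\le F_t\le3/4$ on $(\xi_1,\xi_2]$.

For $t>g_0(T+\lambda)$ we have $F_t\ge0.9$ on $[-T,T]$, so $e(t)=0$. Finally let $t<t_0=g_0(-T-\lambda)$. At the level $t_0$ we have $\xi_2\le-T$, so \eqref{decay} gives $F_t(\xi)\le F_{t_0}(\xi)\le\frac14e^{-(\xi+T)/(2\lambda)}$ for $\xi>-T$. By \eqref{conc},
\[
\int_{t<t_0}e(t)\,dt\le C\int_{-T}^Te^{-(\xi+T)/(8\lambda)}\varphi(\xi)\,d\xi\le C\varphi(T)\le C\delta .
\]
Inserting the three ranges of $t$ in \eqref{linear} gives
\[
\tfrac12\tau\int H\varphi\le CR\delta+C\{\tau\log(1/\tau)\}^{3/2}\int H\varphi .
\]
For a small enough constant $\tau$ the last term is at most half the left side. Hence $\int H\varphi\le C\delta$.
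\end{proof}

\subsection*{A.4 Proofs of the theorems}

\begin{proof}[Proof of Theorems~\ref{level} and \ref{power}]
Write $\rho$ for $\rho_n$ or $\rho_{n,p}$. Condition on $\hat m$, and let $\vartheta=E\{\hat\epsilon\,\psi(X)\}$ and $\Gamma=E\{\hat\epsilon^2\psi(X)\psi(X)^\top\}$. Put $\Theta=|\vartheta|^2$ in Setting A and $\Theta=|\vartheta|^2+(ER_{n0})^2+(ER_{n1})^2$ in Setting B.

\emph{Fluctuations.} We have $EV_n=|\vartheta|^2$, and the Hoeffding decomposition gives
\[
{\rm Var}(V_n)\le4|\vartheta|^2\|\Gamma\|_F/n+4\|\Gamma\|_F^2/n^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. In Setting A the bounded overlap of the boxes bounds the operator norm of $\Gamma$ by $C$. Hence $\|\Gamma\|_F\le C\rho^{-\nu/2}=Cn\rho^2$.

In Setting B, F1 gives $E[\{m(X)-\hat m(X)\}^4\mid\xi]\le C(1+\xi^4)$ under both hypotheses. The matrix $\Gamma$ is block diagonal, and by the Cauchy--Schwarz inequality the block of a bin $I$ has operator norm at most $C\{1+E(\xi^2\mid\xi\in I)\}$. Summing over the bins, $\|\Gamma\|_F\le C\sqrt{pN}\le Cn\rho^2$. In the same way,
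\[
{\rm Var}(R_{nl})\le C(p/n)E\{(1+\xi^2)e^{\xi^2/4}\}\le C\rho^2 .
\]
By Chebyshev's inequality, in both settings, with conditional probability at least $1-\alpha/2$,
\begin{equation}\label{sandwich}
\Theta/(2\rho^2)-C\le T_n\le2\Theta/\rho^2+C .
\end{equation}

\emph{Level in Setting A.} Here let $\|\cdot\|$ be the norm of $L_2(U,f)$. The variable defining $\hat\Delta(a,b)$ has mean $\|a-m\|^2-\|b-m\|^2$ and variance at most $C\|a-b\|^2$. Apply Chebyshev's inequality within the blocks and Hoeffding's inequality across them. With probability at least $1-1/n$, every $\hat\Delta(a,b)$ is then within $\delta_n\|a-b\|$ of this mean, where $\delta_n=C\sqrt{\log n/n}$.

Under $H_0$ take $b^*\in\mathcal N$ within $1/n$ of $m$. On the event above,
\[
\hat\Delta(\hat m,b^*)\le\max_b\hat\Delta(b^*,b)\le C\delta_n^2 .
\]
Hence $\|\hat m-m\|^2-\delta_n\|\hat m-m\|\le C\delta_n^2$. It follows that $\Theta\le C\|\hat m-m\|^2\le C\delta_n^2\le C\rho^2$.

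\emph{Level in Setting B.} Given $\theta$ and $\theta'$, with probability at least $1/2$ both linear predictors are bounded by $C$ and $|(\theta-\theta')^\top\tilde X|\ge c|\theta-\theta'|$. Since $g'$ is positive and continuous,
\begin{equation}\label{ident}
(\theta-\theta')^\top\{\Psi(\theta)-\Psi(\theta')\}\ge c|\theta-\theta'|^2,\qquad\|m_\theta-m_{\theta'}\|_1\ge c|\theta-\theta'| .
\end{equation}
Under $H_0$ the sample mean of $\tilde XY$ estimates $\Psi(\theta)$ with mean squared error at most $Cp/n$. So $|\hat\theta-\theta|^2\le Cp/n$ with probability at least $1-\alpha/2$. On this event, Bessel's inequality gives $|\vartheta|^2\le Cp/n$. Integration by parts shows that $k(\xi)$ is the mean of the Laplacian of $m$ in $z$, so $|k|\le L^2|\hat\beta-\beta|^2\le Cp/n$. Since
\begin{equation}\label{ER}
ER_{nl}=\int k(\xi)e^{l\xi^2/8}\varphi(\xi)\,d\xi
\end{equation}
and $p\le n$, we again have $\Theta\le C\rho^2$. In both settings Theorem~\ref{level} now follows from \eqref{sandwich}.

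\emph{Power.} We claim that, in the norm that defines $H_1$,
\begin{equation}\label{capture}
\|m-\hat m\|^2\le C\Theta+C\rho^2 .
\end{equation}
In Setting A this is Proposition~\ref{propA}. In Setting B let $g_0(\xi)=g(\hat\beta_0+|\hat\beta|\xi)$. It satisfies the hypothesis of Proposition~\ref{propB}, because $|(\log g')'|\le L$. The vector $\vartheta$ lists the coefficients of the binwise averages of the $C$-Lipschitz function $(\mu-g_0,a)$. The mean within-bin variance of $\xi$ is at most $C/N^2\le C\rho^2$. Hence
\[
\|\mu-g_0\|_2^2+\|a\|_2^2\le|\vartheta|^2+C\rho^2 .
\]
With \eqref{ER}, Proposition~\ref{propB} gives \eqref{capture}. If $m$ is quasi-concave, apply the proposition to $-m(-x)$ and $-g_0(-\xi)$.

As $\hat m\in\M$, under $H_1(C_2\rho)$ the left side of \eqref{capture} is at least $C_2^2\rho^2$. For $C_2$ large, Theorem~\ref{power} follows from \eqref{sandwich}.
\end{proof}

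\begin{proof}[Proof of Theorem~\ref{lower}(i)]
Take $m_0=g(B^\top x)$ from Condition A4. Put $\rho=\rho_n$ and, in this proof, $h_i=\rho^{1/s_i}$. Then $\rho\le h_2^2\le h_1\le h_2$ and $\rho\le h_1^s$.

On a small ball around $B^\top x_0$ we have $v^\top\nabla^2g\,v\ge c$ for unit vectors $v\perp\nabla g$. Place in this ball a number of order $h_2^{-q}$ of disjoint cubes of side $h_2$, each with its first axis parallel to $\nabla g$ at its centre. From each cube cut $\lfloor h_2/h_1\rfloor$ boxes of width $h_1$ along that axis. This gives $N\asymp\rho^{-\nu}=n^2\rho^4$ boxes. Let $r_j$ be $\rho$ times a fixed smooth bump rescaled to the $j$th box, regarded as a function of $u=B^\top x$, and let $r=\kappa\sum_j\omega_jr_j$.

Derivatives of $r$ of order $i$ are at most $C\kappa\rho h_1^{-i}$, so $\|r\|_{C^s}\le C\kappa$. By Lemma~\ref{signs}, it remains to show that $g+r$ is quasi-convex on $B^\top U$.

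Outside the boxes the criterion F4 holds, because $g$ is quasi-convex. Inside a box, for small $\kappa$, the first partial derivative of $g+r$ has size at least $c$. The others are at most $Ch_2+C\rho/h_2\le Ch_2$. So a unit vector $v\perp\nabla(g+r)$ has $|v_1|\le Ch_2$, and lies within $Ch_2$ of a unit vector orthogonal to $\nabla g$. Therefore
\[
v^\top\nabla^2(g+r)\,v\ge c-Ch_2-C\kappa\rho\,(h_2/h_1+1/h_2)^2\ge c-Ch_2-C\kappa .
\]
This is positive for small $\kappa$ and large $n$, and F4 applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}(ii)]
Write $x=(\xi,z)$, where $\xi$ is now the first coordinate. In both constructions the null regression function is $g(\xi)$, and $\kappa$ is a small constant.

\emph{First bound: level sets bent in an unknown direction.} Let $\rho=\kappa\min(1,\sqrt{d/n})$, $\zeta\sim N(0,1)$ and $\pi_0=P(|\zeta|>2)<1/20$. Define an operator $\mathcal T$ and a function $G$ by
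\[
\mathcal T\phi(\xi)=E\{\phi(\xi+\rho(|\zeta|-2))\mid|\zeta|>2\},\qquad G=\frac1{1-\pi_0}\sum_{j\ge0}\Big(\frac{-\pi_0}{1-\pi_0}\Big)^j\mathcal T^jg .
\]
We have $|\mathcal T^jg-g|\le Cj$. For small $\kappa$, Condition B2 also gives $0\le\mathcal T^jg'\le2^jg'$. So the series converges, $g'/2\le G'\le2g'$, and $(1-\pi_0)G+\pi_0\mathcal TG=g$. For a unit vector $v\in\R^d$ put
\[
m_v(x)=G\{\xi+\rho(|v^\top z|-2)_+\}.
\]
This function is quasi-convex and satisfies Condition B3. Also $E\{m_v(X)\mid\xi\}=g(\xi)$, and hence $\|m_v-g(\xi)\|_1\le C\rho$.

To check separation, suppose that $\|m_v-m_\theta\|_1\le\rho$. By \eqref{ident}, $\theta$ is within $C\rho$ of the parameter of $g(\xi)$. So $m_\theta$ is within $C\rho^2$ in $L_1$ of a function $g(\xi)+g'(\xi)b(x)$ with $b$ affine. The variable $W=1(|v^\top Z|>2)-\pi_0$ is orthogonal to every such function, while
\[
E(Wm_v)=(1-\pi_0)E\{m_v-G(\xi)\}\ge c\rho .
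\]
Thus $\|m_v-m_\theta\|_1\ge c\rho-C\rho^2$, and $m_v$ belongs to $H_1(c\rho/2)$ for small $\kappa$.

Under the alternative let $Y=m_v(X)+\epsilon$, with $\epsilon\sim N(0,1)$ and $v$ uniform on the sphere. Under the null use the same formula with $v^\top Z$ replaced by an independent $\zeta$. The null law has regression function $g(\xi)$ and conditional variance at most $2$.

Let $\mathcal L_v$ be the likelihood ratio of one observation. By convexity of the $\chi^2$ divergence, with $\zeta'$ a copy of $\zeta$,
\[
E_0\mathcal L_v^2\le E\exp\{4L^2\rho^2(\zeta-\zeta')^2\}\le1+C\rho^2 .
\]
Under the null, $Z$ is independent of $(\xi,Y)$. Given $(\xi,Y)$, the ratio $\mathcal L_v$ is an even function of $v^\top Z$ with mean one. Expanding it in Hermite polynomials, as in Damian et al.\ (2024), gives $E_0\mathcal L_v\mathcal L_{v'}\le1+C\rho^2(v^\top v')^2$. The even moments of $v^\top v'$ are at most those of $\zeta/\sqrt d$. Hence $1+\chi^2\le E\exp(C\kappa^2\zeta^2)$, which is close to one for small $\kappa$.

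\emph{Second bound: level sets tilted at random.} Let $p\le n^{1/3}$ and put
\[
\ell=\log n,\qquad N=\lceil(n/\sqrt p)^{2/5}\ell^{-4/5}\rceil,\qquad h=1/N,\qquad\rho=\kappa h/\ell .
\]
Then $\rho$ has the order claimed, and
\begin{equation}\label{orders}
nh^4\to0,\qquad n\rho^3\to0,\qquad n^2\rho^4h/d\le2\kappa^4 .
\end{equation}
For $b=(b_1,\dots,b_N)\in(\R^d)^N$, extended periodically in its index, define
\[
b(t)=\sum_{j:\,|t/h-j|\le1}b_j\cos\{\tfrac\pi2(t/h-j)\},\qquad t_b(x)=\sup_{t\in\R}\big[t-2\{t-\xi-b(t)^\top z\}_+\big].
\]
Each function inside the supremum is a nondecreasing function of a linear form in $x$. So $m_b=g(t_b)$ is quasi-convex. Put $r_b=m_b-g(\xi)$ and $M_b(z)=\max_j|b_j^\top z|$. Always $|t_b-\xi|\le3M_b$.

Call $z$ \emph{good} for $b$ if $M_b(z)\le h/10$. In that case $t\mapsto b(t)^\top z$ is $\frac14$-Lipschitz. The supremum is then attained at, and equals, the unique root of $t=\xi+b(t)^\top z$. In particular,
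\begin{equation}\label{root}
t_b(x)\le t\iff\xi+b(t)^\top z\le t .
\end{equation}

Let $\mathcal B$ be the convex set $\{b:\max_j|b_j|\le10\rho\sqrt\ell,\ |b|^2\le2N\rho^2\}$. For $b\in\mathcal B$ the function $m_b$ satisfies Condition B3. If $\kappa$ is small, a union bound shows that $Z$ is good for $b$ except with probability $n^{-10}$, and that $P\{M_b(Z)>th\}\le e^{-t^2}$ for $t\ge1$.

If $z$ is good for both $b$ and $b'$, then $|t_b-t_{b'}|\le2\sum_{j:|jh-\xi|\le2h}|(b_j-b_j')^\top z|$. In any case $|t_b-t_{b'}|\le2|b-b'||z|$. Integrating, and using $r_0=0$, we obtain
\begin{equation}\label{lip}
\|r_b-r_{b'}\|_2\le C\sqrt h\,|b-b'|,\qquad\|r_b\|_2\le C\rho\qquad(b,b'\in\mathcal B).
\end{equation}

Now draw the $b_j$ independently from $N(0,\rho^2I_d/d)$, and let $\bar b$ be the Euclidean projection of $b$ on $\mathcal B$. The projection is $1$-Lipschitz, and $P(\bar b\ne b)\le n^{-10}$. The prior is the law of $m_{\bar b}$, and the errors are standard normal.

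The squared cosines in $b(t)$ sum to one. So $b(t)^\top z\sim N(0,\rho^2|z|^2/d)$ for every $t$. Let $\pi_1(z)$ be the prior probability that $\bar b\ne b$ or that $z$ is not good for $b$, so that $E\pi_1(Z)\le2n^{-10}$. By \eqref{root}, the prior distribution function of $t_{\bar b}(x)$ is uniformly within $\pi_1(z)$ of that of $N(\xi,\rho^2|z|^2/d)$. Since $|t_{\bar b}-\xi|\le|z|$, the Wasserstein-$1$ distance between these two laws is at most $2|z|\{\pi_1(z)+n^{-10}\}$. This bound has $L_2$ norm $O(n^{-2})$. As $g''$ is bounded and $g'$ is bounded below on compact sets, it follows that
\begin{equation}\label{mean}
\|E_b\,r_{\bar b}\|_2\le C\rho^2,\qquad E_b\|m_{\bar b}-m_\theta\|_1\ge c\rho\quad\text{for every }\theta .
\end{equation}
By \eqref{lip} and F1, $\|m_{\bar b}-m_\theta\|_1\ge c\rho/2$ except with probability $e^{-cdN}$. The null model has a $1/n$-net in $L_1$ with at most $(Cn)^{p+1}$ elements, and $N/\log n\to\infty$. So the prior gives mass $1-o(1)$ to $H_1(c\rho/4)$.

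Finally, the tail bound on $M_b$ gives $Ee^{r_b(X)r_{b'}(X)}\le1+\langle r_b,r_{b'}\rangle+Ch^4$ for $b,b'\in\mathcal B$. Apply F1 in $b$ for a fixed independent copy $b'$, using \eqref{lip} and \eqref{mean}:
\[
1+\chi^2\le e^{Cnh^4}E\exp(n\langle r_{\bar b},r_{\bar b'}\rangle)\le\exp(Cnh^4+Cn\rho^3+Cn^2\rho^4h/d).
\]
By \eqref{orders} this is close to one for small $\kappa$ and large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{five}]
Let $m_0\in\M$ be affine and put $w=n^{-2/(8s+p+3)}$. A fixed ball in $S$ has $N\asymp w^{1-p}$ disjoint caps of height $w^2$. The $j$th cap contains an ellipsoid $\{Q_j\le1\}$ with semi-axes of orders $w^2,w,\dots,w$, where $Q_j$ is quadratic and vanishes at the centre. Put $r_j=w^{2s}(1-Q_j)_+^i$ for a fixed integer $i>s+1$. Then $\|\sum_j\omega_jr_j\|_{C^s}\le C$, and the size conditions of Lemma~\ref{signs} hold with $\rho=w^{2s+1}$.

A cap that meets a chord of the ball contains an endpoint of that chord. So a line meets at most two ellipsoids. Along the line, the derivative of each bump has one positive and one negative lobe, each with a single extremum. The derivative of $m_\omega$ is a constant plus at most two such terms with disjoint supports, so it changes sign at most four times. Lemma~\ref{signs} now gives $\rho^*\ge cw^{2s+1}$.
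\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item De, A., Nadimpalli, S. and Servedio, R. A. (2023). Testing convex truncation. \emph{Proc. SODA}; full version arXiv:2305.03146.
\item Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Testing identity of structured distributions. \emph{Proc. SODA}.
\item Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory} 18, 1139--1171.
\item Guo, X. and Zhu, L. (2014). Model checking for generalized linear models: a dimension-reduction model-adaptive approach. arXiv:1405.2134. Published in revised form, with T. Wang, in \emph{J. R. Stat. Soc. B} 78 (2016), 1013--1035.
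\item Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. \emph{Ann. Statist.} 47, 2440--2471.
\item H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. \emph{Ann. Statist.} 21, 1926--1947.
\item Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. \emph{J. R. Stat. Soc. B} 82, 773--795.
\item Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in nonparametric testing. \emph{J. Econometrics} 143, 103--122.
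\item Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 925--965.
\item Maistre, S. and Patilea, V. (2019). Nonparametric model checks of single-index assumptions. \emph{Statist. Sinica} 29, 113--138.
\item Mukherjee, S., Patra, R. K., Johnson, A. L. and Morita, H. (2024). Least squares estimation of a quasiconvex regression function. \emph{J. R. Stat. Soc. B} 86; arXiv:2003.04433.
\item Otani, K. (1983). A characterization of quasi-convex functions. \emph{J. Econom. Theory} 31, 194--196.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Sen, B. and Meyer, M. (2017). Testing against a linear regression model using ideas from shape-restricted estimation. \emph{J. R. Stat. Soc. B} 79, 423--448.
\item Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.} 25, 613--641.
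\item Stute, W. and Zhu, L. (2002). Model checks for generalized linear models. \emph{Scand. J. Statist.} 29, 535--545.
\item Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.
\item Tan, F. and Zhu, L. (2019). Adaptive-to-model checking for regressions with diverging number of predictors. \emph{Ann. Statist.} 47, 1960--1994.
\item Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones. \emph{Ann. Statist.} 47, 994--1024.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{J. Econometrics} 75, 263--289.
\end{list}}
\end{document}
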